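# Joint importance sampling and control variates without convexity: a finite-budget variance bound, sharp for Gaussian proposals

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Monte Carlo integration with both importance sampling and control variates, Kawai (2020) bounded the scaled variance at budget $n$ by a sequentially optimized variance plus $O((\ln n/n)^{1/4})$, assuming strong convexity. We construct an unbiased two-stage estimator that uses $n$ evaluations of the integrand in total. Its scaled variance exceeds the global minimum over both parameters by at most $O(1/n)$ if that minimum is positive, and by $O(n^{-1/2})$ otherwise. We assume a compactly parametrized, Lipschitz and quantitatively identifiable proposal family, and a weighted fourth moment of the integrand. No convexity or uniqueness of the minimizer is needed, but the algorithm minimizes empirical criteria globally. For Gaussian mean shifts we prove a matching lower bound over all unbiased algorithms whose variance is bounded on moment classes. Under strong convexity and smoothness with known constants, a stochastic approximation variant meets Kawai's original target with remainder $O(1/n)$.

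*Keywords:* Importance sampling; Control variates; Sample average approximation; Stochastic approximation; Minimax lower bound

## 1. Introduction

An adaptive variance reduction method learns its parameters from the same budget that it spends on estimation. We study how much variance this learning must cost when importance sampling and control variates are used together to compute
$$\mu=\int_{(0,1)^d}\Psi(u)\,du .$$

In the framework of Kawai [13], a parameter $\theta$ selects the proposal and a parameter $\xi$ weights the control variates. One replication then has variance $V(\theta)+W(\theta,\xi)-\mu^2$, where $V$ is the second moment under importance sampling alone. This function need not be jointly convex. For that reason, [13] first minimizes $V$ at a point $\theta^*$ and then minimizes over $\xi$. Over a compact parameter set $\mathscr T$, we therefore distinguish two targets:
$$\sigma_*^2=\min_{\xi\in\mathbb R^d}\{V(\theta^*)+W(\theta^*,\xi)\}-\mu^2,\qquad 
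\sigma_\diamond^2=\min_{\theta\in\mathscr T,\ \xi\in\mathbb R^d}\{V(\theta)+W(\theta,\xi)\}-\mu^2 .$$
Always $\sigma_\diamond^2\le\sigma_*^2$, and the inequality can be strict [13, Appendix B.3].

The main result of that paper, Theorem 4.1, concerns averaged stochastic approximation with constant learning rates. If $V$ is strongly convex and the pilot run has length $\tau_n$, it gives
$$n\operatorname{Var}(\mu(n))\le\sigma_*^2+O(\mathbb E[\tau_n]/n)+O\big((\ln n/n)^{1/4}\big).\tag{1.1}$$

Our aim is to improve both the target and the remainder, and to remove convexity. Suppose that the proposal family satisfies Assumption 2.1 and that a weighted fourth moment $M$ of the integrand is finite. We construct a different unbiased estimator $\widehat\mu_n$ such that
$$n\operatorname{Var}(\widehat\mu_n)\le\sigma_\diamond^2+C\min\Big\{\frac{M}{n\sigma_\diamond^2},\sqrt{\frac Mn}\Big\}.\tag{1.2}$$
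The constant $C$ does not depend on $\Psi$, and $n$ counts every evaluation of $\Psi$, including the pilot run. For Gaussian proposals the order $M/(n\sigma_\diamond^2)$ cannot be improved, in the sense of Theorem 4.2.

The construction has two parts. First, we merge two fitted parameter values so that their average variance is multiplied by the Hellinger affinity of their proposals. The affinity decreases quadratically as the parameters separate, and this gain takes the place of strong convexity. Second, we draw the pilot from a component common to all proposals, so that it can be completed to a sample from whichever proposal is learned. A fixed fraction of the budget can then be used for learning without being lost for estimation.

Earlier finite-budget bounds for importance sampling alone rely on convexity. The remainder is $O(n^{-1/2})$ in Ryu and Boyd [17] and $O(\sqrt{\ln n/n})$ in [12]; see also [3]. Song and Kawai [18] use batching to dispense with the initialization step. First-order optimality of adaptive importance sampling is proved in [7], and nonconvex proposal families are treated by Langevin dynamics in [2].

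The joint problem with control variates is known to be convex in two other formulations. He and Owen [9] optimize the weights of a fixed mixture. Henderson and Pasupathy [10] optimize over all sampling laws with an entropy penalty; for a parametric family they select from a finite set by a pilot run and estimate in a separate step. We know of no earlier bound of the form (1.2) for the nonconvex parametric problem. Table 1 summarizes the comparison.

Several of our tools are borrowed.

- The selection of two parameter values is modelled on Audibert's star algorithm [4], its analysis by offset processes [14,19] and its midpoint variant [11].
- Weighting pooled samples by their average density is classical [16]. It is used adaptively in [6], and pooling with a pilot is studied for subsampling in [21].
- Three folds are used to remove both bias and covariance by Vlassis et al. [20].
- Our lower bound starts from a covariance identity of the type used by Godambe and Joshi [8].

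**Table 1.** Remainders in bounds for the scaled variance. Each upper bound also requires regularity of the family and a condition of fourth-moment type.

| Result | Target | Setting | Remainder |
|---|---|---|---|
| [17] | $\min V-\mu^2$ | exponential family | $O(n^{-1/2})$ |
| [13, Theorem 4.1] | $\sigma_*^2$ | $V$ strongly convex | $O((\ln n/n)^{1/4})$ plus pilot term |
| Theorem 4.1 | $\sigma_\diamond^2>0$ | no convexity, global search | $O(1/n)$ |
| Theorem 4.2 | $\sigma_\diamond^2\in[1/2,2]$ | Gaussian, worst case | at least $c/n$ |
| Theorem 4.3 | $\sigma_*^2$ | strong convexity and smoothness, gradient steps | $O(1/n)$ |

Sections 2 and 3 describe the problem and the algorithms. Section 4 states the results, and Section 5 verifies the assumptions in examples. Proofs are in Appendix A and implementation details in Appendix B.

## 2. Problem formulation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb 1$ for the vector of ones, and $\phi,\Phi$ for the standard normal density and distribution function. Integrals without a stated domain are Lebesgue integrals over $\mathscr D$.

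### 2.1. Bypass family

Following [13], let $g_\theta$, with $\theta$ in a subset of $\mathbb R^d$, be positive probability densities on an open set $\mathscr D\subseteq\mathbb R^d$. Let $G_\theta:\mathscr D\to(0,1)^d$ be measurable bijections carrying $g_\theta$ to the uniform law. For a reference parameter $\theta_0$, put
$$f=g_{\theta_0}\cdot(\Psi\circ G_{\theta_0}).$$
Then $\mu=\int f$, and one evaluation of $f$ costs one evaluation of $\Psi$.

**Assumption 2.1.** The parameter set $\mathscr T$ is compact. There are a positive probability density $p$, a measurable function $\ell\ge0$ and constants $\varepsilon\in(0,1)$, $c_G\geq 0$ and $\kappa>0$ such that, for all $\theta,\theta'\in\mathscr T$ and $z\in\mathscr D$:

**(a)** $g_\theta(z)\ge\varepsilon p(z)$;

**(b)** $|\ln g_\theta(z)-\ln g_{\theta'}(z)|\le\ell(z)\|\theta-\theta'\|$ and $\|G_\theta(z)-G_{\theta'}(z)\|\le c_G\|\theta-\theta'\|$;

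**(c)** the affinity $A(\theta,\theta'):=\int\sqrt{g_\theta g_{\theta'}}$ satisfies $1-A(\theta,\theta')\ge\kappa\|\theta-\theta'\|^2$.

None of these conditions involves the integrand. If $\mathscr T$ is convex and $g_\theta$ is continuously differentiable in $\theta$, then (a) and the first half of (b) hold with $p\propto\min_\theta g_\theta$ and $\ell=\max_\theta\|\nabla_\theta\ln g_\theta\|$. The second half of (b) is Assumption 2.1(g) of [13]. Condition (c) is an additional identifiability requirement, met by both families used in [13].

From now on, $C$ denotes a constant that depends only on $(d,\varepsilon,c_G,\kappa)$ and may change from line to line. Our condition on the integrand is
$$M:=\int(1+\ell)^2w^4p<\infty,\qquad w:=f/p.\tag{2.1}$$
It plays the role of the gradient moment (4.4) in [13]. It can be more restrictive, because $p$ has tails no heavier than those of any proposal.

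### 2.2. Estimator variance

With $Z\sim g_\theta$, one replication in [13] is
$$f(Z)/g_\theta(Z)+\langle\xi,G_\theta(Z)-\mathbb 1/2\rangle.\tag{2.2}$$
Its variance is $V(\theta)+W(\theta,\xi)-\mu^2$, where
$$V(\theta)=\int\frac{f^2}{g_\theta},\qquad W(\theta,\xi)=2\Big\langle\xi,\int f\,(G_\theta-\mathbb 1/2)\Big\rangle+\frac{\|\xi\|^2}{12}.$$

Define
$$e_\theta=\big(1,\sqrt{12}\,(G_\theta-\mathbb 1/2)\big),\qquad b(\theta)=\int fe_\theta,\qquad P(\theta)=V(\theta)-\|b(\theta)\|^2 .$$
The $d+1$ components of $e_\theta$ are orthonormal under $g_\theta$, and $\|e_\theta\|^2\le1+3d$. For $\beta\in\mathbb R^{d+1}$, put $h_{\theta,\beta}=g_\theta\langle\beta,e_\theta\rangle$. Expanding the square gives
$$\int\frac{(f-h_{\theta,\beta})^2}{g_\theta}=P(\theta)+\|\beta-b(\theta)\|^2.\tag{2.3}$$

The function $P$ is continuous and equals the variance of (2.2) minimized over $\xi$. Thus $\sigma_*^2=P(\theta^*)$ and $\sigma_\diamond^2=P(\theta^\diamond)$, where $\theta^\diamond$ is any fixed minimizer of $P$ on $\mathscr T$. By (a) and the Cauchy–Schwarz inequality,
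$$0\le P(\theta)\le V(\theta)\le\sqrt M/\varepsilon.\tag{2.4}$$

A *design* is a pair $(q,h)$ of a probability density $q\ge\varepsilon p$ and a function $h$ with $\int(f-h)^2/q<\infty$. Its output function
$$Y=\frac{f-h}{q}+\int h$$
has mean $\mu$ under $q$ and variance
$$v(q,h):=\int(Y-\mu)^2q\le\int\frac{(f-h)^2}{q}.$$
The design $(g_\theta,h_{\theta,\beta})$ reproduces (2.2), with $\xi$ equal to $-\sqrt{12}$ times the last $d$ components of $\beta$.

### 2.3. Merging two parameter values

The following inequality is our substitute for convexity.

**Proposition 2.2.** *Let Assumption 2.1 and (2.1) hold. For $a=1,2$, take $\theta_a\in\mathscr T$ and $\beta_a\in\mathbb R^{d+1}$. Write $g_a=g_{\theta_a}$, $h_a=h_{\theta_a,\beta_a}$ and $A=A(\theta_1,\theta_2)$. Then*
$$q=\frac{\sqrt{g_1g_2}}{A},\qquad h=\frac{g_2h_1+g_1h_2}{g_1+g_2}\tag{2.5}$$
*is a design, and*
$$v(q,h)+\frac A2\int\frac{(h_1-h_2)^2}{g_1+g_2}\le\frac A2\sum_{a=1}^2\Big[P(\theta_a)+\|\beta_a-b(\theta_a)\|^2\Big].\tag{2.6}$$

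In particular, two distant and nearly optimal parameters need not be told apart, because merging them gains the factor $A<1$. In a natural exponential family, $q$ is simply $g_{(\theta_1+\theta_2)/2}$.

## 3. Algorithms

### 3.1. Recycling the pilot run

Let $n\ge6/\varepsilon$. Write $n=n_1+n_2+n_3$ with $n_j\ge\lfloor n/3\rfloor$, and set $m=\lfloor\varepsilon\lfloor n/3\rfloor\rfloor$. Then
$$m\geq1,\qquad \varepsilon n/9\le m\le\varepsilon n_j .$$
Block indices are read modulo 3. A *search rule* is a measurable map from $m$ points and their $f$-values to a design $(\widehat q,\widehat h)$.

**(A)** For $j=1,2,3$, independently draw a pilot sample $Z_{j,1},\dots,Z_{j,m}$, iid from $p$, and evaluate $f$ on it.

**(B)** Apply the search rule to pilot $j-1$. Call the resulting design $(q_j,h_j)$ and its output function $Y_j$.

**(C)** Using fresh randomness for each $j$, draw $Z_{j,m+1},\dots,Z_{j,n_j}$ independently from the probability density $(n_jq_j-mp)/(n_j-m)$, and evaluate $f$ on them.

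**(D)** Return
$$\widehat\mu_n=\frac1n\sum_{j=1}^3\sum_{i=1}^{n_j}Y_j(Z_{j,i}).$$

The integrand is evaluated exactly $n$ times. The integral $\int h_j$ in $Y_j$ requires no further evaluations; see Appendix B.1.

### 3.2. Sample average approximation

Given a pilot sample $Z_1,\dots,Z_m$, set
$$\widehat V(\theta)=\frac1m\sum_{i=1}^m\frac{w^2p}{g_\theta}(Z_i),\qquad\widehat b(\theta)=\frac1m\sum_{i=1}^m(we_\theta)(Z_i),\qquad\widehat P=\widehat V-\|\widehat b\|^2.\tag{3.1}$$
Our main search rule is as follows, with minimizers selected measurably.

**(E)** Let $\theta_1$ minimize $\widehat P$ on $\mathscr T$, and put $\widehat\lambda=\max\{\widehat P(\theta_1),0\}$.

**(F)** Let $\theta_2$ minimize $\widehat P(\theta)+\widehat\lambda A(\theta_1,\theta)$ on $\mathscr T$.

**(G)** Return the design (2.5) with $\beta_a=\widehat b(\theta_a)$.

Line (F) favours a second parameter that is both good and far from the first. The rule needs no learning rate and no knowledge of $M$ or $\sigma_\diamond^2$.

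### 3.3. Stochastic approximation

The second search rule uses only gradient steps. It takes constants $\alpha,\Gamma>0$ and a point $x_0\in\mathscr T$. Here $\mathscr T$ is convex, $\Pi$ is the projection onto it, and $k=\lfloor m/2\rfloor$.

**(H)** For $i=1,\dots,k$, set
$$x_i=\Pi\Big[x_{i-1}-\frac{2}{\alpha(i+1)}\,\nabla_\theta\frac{w^2p}{g_\theta}(Z_i)\Big|_{\theta=x_{i-1}}\Big].$$

**(I)** Form the averages (3.1) from the other $m-k$ points. Put $x^+=\Pi[x_k-\nabla\widehat P(x_k)/(2\Gamma)]$, and return $(g_{x^+},h_{x^+,\widehat b(x^+)})$.

The output function of this rule has exactly the form (2.2).

### 3.4. Variance of the empirical mean

**Proposition 3.1.** *For any search rule with $\mathbb E[v(\widehat q,\widehat h)]<\infty$, lines (A)–(D) give*
$$\mathbb E[\widehat\mu_n]=\mu,\qquad n\operatorname{Var}(\widehat\mu_n)\le\mathbb E[v(\widehat q,\widehat h)].$$

Although the pilot length is proportional to $n$, no pilot term like that in (1.1) appears.

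## 4. Convergence analysis

### 4.1. The global minimum without convexity

**Theorem 4.1.** *Let Assumption 2.1 hold. There is a constant $C=C(d,\varepsilon,c_G,\kappa)$ such that, for every $n\ge6/\varepsilon$ and every integrand with $M<\infty$, the estimator given by (A)–(G) is unbiased and*
$$n\operatorname{Var}(\widehat\mu_n)\le\sigma_\diamond^2+C\min\Big\{\frac{M}{n\sigma_\diamond^2},\sqrt{\frac Mn}\Big\}.$$
*If $\sigma_\diamond^2=0$, the first entry of the minimum is omitted.*

The function $P$ may have several minimizers, flat directions or a minimum on the boundary. The bound is uniform over integrands with given $M$ and $\sigma_\diamond^2$, however irregular they are. This distinguishes it from what fine stratification provides, namely $n\operatorname{Var}\to0$ for each fixed square-integrable integrand, with no uniform rate.

### 4.2. A matching lower bound

An *algorithm with budget $n$* evaluates $f$ at no more than $n$ points. Each point, and the final output $\widehat\mu$, is a measurable function of the values seen so far and of internal randomness. We call the algorithm *regular* if it is unbiased whenever $M<\infty$ and its variance is bounded on each class $\{f:M\le K\}$.

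Such an algorithm may use any proposals, control variates, stratification or weights. The estimator of Theorem 4.1 is regular, by that theorem and (2.4).

**Theorem 4.2.** *Consider the Gaussian family on a box $\mathscr T$, with $p$ and $\ell$ as in Section 5.1. There are $c,K_0>0$, depending only on the box, with the following property. If $K_0\le K\le n$, then for every regular algorithm with budget $n$ there is an integrand such that*
$$\tfrac12\le\sigma_\diamond^2\le2,\qquad M\le K,\qquad n\operatorname{Var}(\widehat\mu)\ge\sigma_\diamond^2+c\,\frac Kn .$$

For $n\geq6/\varepsilon$, the two theorems show that the minimax value of $n\operatorname{Var}-\sigma_\diamond^2$ on this class, over regular algorithms, has exact order $K/n$. The dependence on the moment is therefore sharp, as is the dependence on the budget. Rescaling $f$ gives the corresponding statement at any positive variance level.

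### 4.3. The sequential minimum by stochastic approximation

**Theorem 4.3.** *Let Assumption 2.1 and (2.1) hold. Suppose that $\mathscr T$ is convex with nonempty interior, that $g_\theta(z)$ and $G_\theta(z)$ are continuously differentiable in $\theta$, and that $\nabla P$ is $\Gamma$-Lipschitz on $\mathscr T$. Suppose also that the minimizer $\theta^*$ of $V$ on $\mathscr T$ satisfies*
$$V(\theta^*)\ge V(\theta)+\langle\nabla V(\theta),\theta^*-\theta\rangle+\frac\alpha2\|\theta^*-\theta\|^2,\qquad\theta\in\mathscr T.\tag{4.1}$$
*Then, for $n\ge18/\varepsilon$, the estimator given by (A)–(D) and (H)–(I), run with these $\alpha$ and $\Gamma$, is unbiased and*
$$n\operatorname{Var}(\widehat\mu_n)\le\sigma_*^2+\frac Cn\Big(\frac{\Gamma M}{\alpha^2}+\frac M\Gamma+\sqrt M\Big).$$

Condition (4.1) is the strong convexity used in [13]. Since $\theta^*$ need not be stationary for $P$, an error in estimating it can affect the variance to first order. The single gradient step in (I) removes that first-order term from the upper bound.

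## 5. Illustrations

### 5.1. Gaussian bypass

Let $g_\theta(z)=\prod_k\phi(z_k-\theta_k)$, $G_\theta(z)=(\Phi(z_k-\theta_k))_k$ and $\theta_0=0$. Take $\mathscr T=\prod_k[u_k-r_k,u_k+r_k]$ with all $r_k>0$, and let $\delta$ be its diameter. Conditions (a) and (b) hold with
$$\varepsilon=\prod_k2\Phi(-r_k),\qquad p(z)=\frac1\varepsilon\prod_k\phi(|z_k-u_k|+r_k),$$
$$\ell(z)=\|z\|+\max_{\mathscr T}\|\theta\|,\qquad c_G=(2\pi)^{-1/2}.$$
Since $A(\theta,\theta')=e^{-\|\theta-\theta'\|^2/8}$, condition (c) holds with $\kappa=(1-e^{-\delta^2/8})/\delta^2$.

The ratio $g_\theta/p$ grows at most exponentially in $\|z\|$. By Hölder's inequality, $M<\infty$ whenever $\Psi$ has a finite moment of some order above four. This covers the Asian option of [13, Section 5].

For any nonzero such integrand, $P$ is twice continuously differentiable and the Hessian of $V$ is at least $V$ times the identity. Hence the hypotheses of Theorem 4.3 also hold, with $\alpha=\min_{\mathscr T}V$ and some finite $\Gamma$.

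For $d=1$ and $\Psi(u)=u$, the computation in [13, Appendix B.3] gives $\sigma_*^2\approx0.0143$ and $\sigma_\diamond^2=0$ when $\mathscr T\supseteq[0,1]$. The bound (1.1) then stays above a positive constant, while (1.2) tends to zero.

### 5.2. Exponential bypass

On $(0,\infty)^d$, let $g_\theta(z)=\prod_k\theta_ke^{-\theta_kz_k}$ and $G_\theta(z)=(e^{-\theta_kz_k})_k$. Take $\mathscr T=[\underline\theta,\overline\theta]^d$ with $0<\underline\theta<\overline\theta$. Conditions (a) and (b) hold with
$$p=g_{\overline\theta\mathbb 1},\qquad\varepsilon=(\underline\theta/\overline\theta)^d,\qquad\ell(z)=\|z\|+\sqrt d/\underline\theta,\qquad c_G=1/\underline\theta .$$
Condition (c) follows from
$$A(\theta,\theta')^2=\prod_k\Big(1-\frac{(\theta_k-\theta_k')^2}{(\theta_k+\theta_k')^2}\Big)\le\exp\Big(-\frac{\|\theta-\theta'\|^2}{4\overline\theta^{\,2}}\Big).$$
Here (2.1) is a real restriction. With $\theta_0=\mathbb 1$, it holds for all bounded $\Psi$ when $\overline\theta<4/3$. For larger $\overline\theta$ it requires decay of $\Psi$ near the faces $\{u_k=0\}$.

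## 6. Concluding remarks

Under Assumption 2.1, with $M<\infty$ and $\sigma_\diamond^2>0$, learning the best pair $(\theta,\xi)$ costs at most $O(n^{-2})$ in variance, even when the problem is not convex. For Gaussian proposals this order is unavoidable for regular algorithms.

Our results concern two-stage algorithms; we make no new claim about the concurrent recursion of [13]. Theorem 4.1 counts evaluations of the integrand, and its global searches may be expensive in high dimension. Its constant is polynomial in $d$, $c_G$, $1/\kappa$ and $1/\varepsilon$, but $\varepsilon$ is exponentially small in $d$ for Gaussian boxes of fixed side length. We leave open whether more stages can reduce this dependence.

## Appendix A. Proofs

**Proof of Proposition 2.2.** Since $A\le1$, we have $q\ge\varepsilon p$. The function $h$ is the average of $h_1$ and $h_2$ with weights proportional to $1/g_1$ and $1/g_2$. Hence, pointwise,
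$$\sum_{a=1}^2\frac{(f-h_a)^2}{g_a}=\Big(\frac1{g_1}+\frac1{g_2}\Big)(f-h)^2+\frac{(h_1-h_2)^2}{g_1+g_2}.$$
The arithmetic–geometric mean inequality gives $1/q\le(A/2)(1/g_1+1/g_2)$. Multiply the identity by $A/2$, integrate and apply (2.3). ∎

**Proof of Proposition 3.1.** Let $\mathcal Z_j$ denote pilot $j$, and let $\omega_j$ be the fresh randomness used in block $j$. These six objects are independent. The sum
$$\Sigma_j=\sum_{i=1}^{n_j}\big(Y_j(Z_{j,i})-\mu\big)$$
is a function of $(\mathcal Z_{j-1},\mathcal Z_j,\omega_j)$.

Given $\mathcal Z_{j-1}$, the points of block $j$ are independent and their densities add up to $n_jq_j$. The conditional mean of $\Sigma_j$ is therefore $n_j\int(Y_j-\mu)q_j=0$. Its conditional variance is at most the sum of the conditional second moments of its terms, which is $n_jv(q_j,h_j)$.

Conditioning in addition on $(\mathcal Z_{j-2},\omega_{j-1})$ leaves the mean of $\Sigma_j$ equal to zero and determines $\Sigma_{j-1}$. So $\mathbb E[\Sigma_{j-1}\Sigma_j]=0$. Every pair of distinct indices modulo 3 has this form, and the claim follows from $\widehat\mu_n-\mu=(\Sigma_1+\Sigma_2+\Sigma_3)/n$. ∎

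The next lemma uses two standard inequalities.

- *Sudakov–Fernique* [1, Theorem 2.2.3]. If Gaussian vectors $X,X'$ have the same mean vector and $\mathbb E(X_i-X_j)^2\le\mathbb E(X_i'-X_j')^2$ for all $i,j$, then $\mathbb E\max_iX_i\le\mathbb E\max_iX_i'$.
- *Efron–Stein* [5, Theorem 3.1]. If $F$ is a square-integrable function of independent variables, and $F^{(i)}$ is obtained by resampling the $i$th variable, then $\operatorname{Var}F\le\frac12\sum_i\mathbb E(F-F^{(i)})^2$.

**Lemma A.1.** *Let $Z_1,\dots,Z_m$ be iid from $p$. Let $\varphi_\theta$, $\theta\in\mathscr T$, be real measurable functions with $|\varphi_\theta-\varphi_{\theta'}|\le\Lambda\|\theta-\theta'\|$, where $\int\Lambda^2p\le L^2$ and $\int\varphi_{\theta^\diamond}^2p\le L^2$. Put*
$$\mathbb G(\theta)=\int\varphi_\theta p-\frac1m\sum_i\varphi_\theta(Z_i),\qquad\Delta(\theta)=\mathbb G(\theta)-\mathbb G(\theta^\diamond).$$
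*Then, for every $t>0$,*
$$\mathbb E\sup_{\theta}\big[\Delta(\theta)-t\|\theta-\theta^\diamond\|^2\big]\le\frac{\pi dL^2}{2mt},\qquad\mathbb E\sup_\theta\mathbb G(\theta)^2\le\Big(2+\frac{56d}\kappa\Big)\frac{L^2}m .$$

*Proof.* Let $\psi_\theta=\varphi_\theta-\varphi_{\theta^\diamond}$, let $Z_i'$ be independent copies of the $Z_i$, and let $\gamma_i$ be independent standard normal variables. Apply Jensen's inequality to the $Z_i'$, insert the signs of the $\gamma_i$ by symmetry, and apply Jensen's inequality to the $|\gamma_i|$. The first expectation is then at most
$$\mathbb E\sup_\theta\Big[\frac{\sqrt{\pi/2}}m\sum_i\gamma_i\big(\psi_\theta(Z_i')-\psi_\theta(Z_i)\big)-t\|\theta-\theta^\diamond\|^2\Big].$$

Given the points, this process is Gaussian, and its increments have variance at most $s^2\|\theta-\theta'\|^2$, where
$$s^2=\frac\pi{2m^2}\sum_i\big(\Lambda(Z_i)+\Lambda(Z_i')\big)^2,\qquad\mathbb E s^2\le\frac{2\pi L^2}m .$$
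Compare it with $s\langle N,\theta-\theta^\diamond\rangle-t\|\theta-\theta^\diamond\|^2$, where $N$ is standard normal in $\mathbb R^d$. The supremum of the latter is at most $s^2\|N\|^2/(4t)$. The Sudakov–Fernique inequality on finite subsets, followed by monotone convergence and continuity, proves the first bound.

By (c), the diameter $\delta$ of $\mathscr T$ satisfies $\delta^2\le1/\kappa$. Optimizing the first bound in $t$ gives $\mathbb E\sup\Delta\le\delta L\sqrt{2\pi d/m}$, and the same holds for $-\Delta$. Both suprema are nonnegative, so $F=\sup|\Delta|$ satisfies $(\mathbb EF)^2\le8\pi d\delta^2L^2/m$.

Resampling $Z_i$ changes $F$ by at most $\delta(\Lambda(Z_i)+\Lambda(Z_i'))/m$. Thus $\operatorname{Var}F\le2\delta^2L^2/m$, and $\mathbb EF^2\le28dL^2/(\kappa m)$. The second bound follows from $\sup\mathbb G^2\le2\mathbb G(\theta^\diamond)^2+2F^2$. ∎

**Proof of Theorem 4.1.** Write $\lambda=\sigma_\diamond^2$, and let $\widehat v=v(\widehat q,\widehat h)$ for the rule (E)–(G). By Proposition 3.1 and $m\ge\varepsilon n/9$, it suffices to show that
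$$\mathbb E\widehat v-\lambda\le C\min\big\{M/(m\lambda),\sqrt{M/m}\big\}.$$

*Step 1: empirical errors.* Apply the notation of Lemma A.1 to
$$\varphi_\theta=w^2p/g_\theta-2w\langle b(\theta),e_\theta\rangle .$$
Expanding $\|\widehat b\|^2$ around $b$ gives
$$P(\theta)-\widehat P(\theta)=\mathbb G(\theta)+\|\widehat b(\theta)-b(\theta)\|^2.\tag{A.1}$$

By (a) and (b), $p/g_\theta$ is bounded by $1/\varepsilon$ and is $(\ell/\varepsilon)$-Lipschitz in $\theta$. The vector $e_\theta$ is bounded and $\sqrt{12}c_G$-Lipschitz. Since $\int|w|p\le M^{1/4}$, both the norm and the Lipschitz constant of $b$ are at most $CM^{1/4}$. The lemma therefore applies with $\Lambda=\ell w^2/\varepsilon+CM^{1/4}|w|$ and $L^2=CM$. It also applies to each component of $we_\theta$, with $L^2=C\sqrt M$.

Set $S=\sup|\mathbb G|$ and $T=\sup\|\widehat b-b\|^2$. We obtain
$$\mathbb ES^2\le CM/m,\qquad\mathbb ET\le C\sqrt M/m.\tag{A.2}$$
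If $\lambda>0$, the nonnegative variable $\Xi=\sup_\theta[\Delta(\theta)-\frac{\lambda\kappa}6\|\theta-\theta^\diamond\|^2]$ satisfies
$$\mathbb E\,\Xi\le CM/(m\lambda).\tag{A.3}$$

*Step 2: a pathwise inequality.* By (A.1), $\sup|P-\widehat P|\le S+T$. As $\lambda\geq0$, this gives $|\widehat\lambda-\lambda|\le S+T$. It also follows from (A.1) that, for every $\theta$,
$$P(\theta)-\lambda\le\widehat P(\theta)-\widehat P(\theta^\diamond)+\Delta(\theta)+T .$$

Put $H_1=1-A(\theta_1,\theta^\diamond)$ and $H_2=1-A(\theta_1,\theta_2)$; both lie in $[0,1]$. Comparing with $\theta^\diamond$ in (E) and (F) yields
$$\widehat P(\theta_1)\le\widehat P(\theta^\diamond),\qquad\widehat P(\theta_2)\le\widehat P(\theta^\diamond)+\widehat\lambda(H_2-H_1).$$
Proposition 2.2 and $P\ge\lambda$ give
$$\widehat v\le\frac{1-H_2}2\big(P(\theta_1)+P(\theta_2)\big)+T\le\frac{P(\theta_1)+P(\theta_2)}2-\lambda H_2+T .$$
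Combining the last three displays,
$$\begin{aligned}\widehat v-\lambda&\le\tfrac12\big[\Delta(\theta_1)+\Delta(\theta_2)-\widehat\lambda H_1-(2\lambda-\widehat\lambda)H_2\big]+2T\\&\le\tfrac12\big[\Delta(\theta_1)+\Delta(\theta_2)-(\lambda-S-T)(H_1+H_2)\big]+2T.\end{aligned}\tag{A.4}$$

*Step 3: the two rates.* Since $\Delta\le2S$ and $H_1+H_2\le2$, inequality (A.4) implies
$$\widehat v-\lambda\le3(S+T).\tag{A.5}$$
By (A.2), $\mathbb E\widehat v-\lambda\le C\sqrt{M/m}$.

Now let $\lambda>0$. Condition (c) gives
$$\sum_{a=1}^2\|\theta_a-\theta^\diamond\|^2\le3\|\theta_1-\theta^\diamond\|^2+2\|\theta_1-\theta_2\|^2\le\frac3\kappa(H_1+H_2).$$
On the event $\{S+T\le\lambda/2\}$, inequality (A.4) therefore yields $\widehat v-\lambda\le\Xi+2T$.

On the complement, either $S\le T$, or $S>T$ and $S>\lambda/4$. In both cases (A.5) gives $\widehat v-\lambda\le6T+24S^2/\lambda$. Hence, on the whole probability space,
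$$\widehat v-\lambda\le\Xi+6T+24S^2/\lambda .$$
Take expectations and use (A.2) and (A.3), together with $\sqrt M\le M/(\varepsilon\lambda)$ from (2.4). This gives $\mathbb E\widehat v-\lambda\le CM/(m\lambda)$. ∎

**Proof of Theorem 4.2.** We construct two random integrands that the algorithm usually cannot distinguish. For each of them, an unbiased output with nearly minimal variance must be close to a specific linear statistic. We then show that the two statistics differ.

*Step 1: construction.* Let $\theta^0$ be the centre of the box. Write $g^0=g_{\theta^0}$ and $x=z_1-\theta_1^0$. The function
$$\Omega=(1+\ell)^2(g^0)^4p^{-3}e^{8(|x|+2)}$$
has a finite integral $J$. Set
$$K_0=8J,\qquad c_1=\min\{r_1,\tfrac14,(160J)^{-1/2}\},\qquad t=c_1\sqrt{K/n},\qquad\tau=\frac1{20n}.$$
Let $\theta^1=\theta^0+(t,0,\dots,0)\in\mathscr T$ and $g^1=g_{\theta^1}$, so that $g^1/g^0=e^{tx-t^2/2}$.

For $\eta\in(0,1]$, partition $\mathbb R^d$ into the slabs $B_j=\{j\eta\le x+\frac12<(j+1)\eta\}$, $j\in\mathbb Z$. All limits below are taken as $\eta\downarrow0$, with $n$, $K$ and the algorithm fixed. For $s=0,1$, put
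$$a_j^s=\int_{B_j}g^s\le\eta,\qquad a_j=\min(a_j^0,a_j^1),\qquad\rho_j=a_j^1/a_j^0 .$$
Because $\rho_j$ is an average of $g^1/g^0$ over $B_j$, we have on $B_j$
$$|\ln\rho_j|\le t(|x|+2),\qquad g^0/a_j^0\le e^\eta g^s/a_j^s.\tag{A.6}$$

Take mutually independent uniform signs $\varsigma_j$ and Bernoulli variables $\chi_j$ with mean $\tau$. Define
$$y_j^s=\varsigma_j\Big(a_j^2+\frac{\chi_j}\tau\big((a_j^s)^2-a_j^2\big)\Big)^{1/2},\qquad f^s=\frac{y_j^s}{a_j^0}\,g^0\ \text{ on }B_j .$$
For each $s$, the variables $X_j^s=y_j^s/a_j^s$ are independent, with mean $0$, variance $1$ and $|X_j^s|\le\tau^{-1/2}$. Hence $\int|f^s|\le\tau^{-1/2}$, and the integral $\mu^s=\sum_jy_j^s$ satisfies $\mathbb E(\mu^s)^2\le\eta$.

*Step 2: membership in the class.* By (A.6), $|\rho_j^2-1|\le te^{4(|x|+2)}$ on $B_j$. Also $(y_j^s/a_j^0)^2\le1+\chi_j|\rho_j^2-1|/\tau$. Consequently
$$M(f^s)\le\overline M:=2\sum_j\Big(1+\frac{\chi_jt^2}{\tau^2}\Big)\int_{B_j}\Omega\le2J(1+\tau^{-2}).\tag{A.7}$$
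We have $\mathbb E\overline M=2J(1+20nt^2)\le K/2$. Moreover $\operatorname{Var}\overline M\to0$, since $\sup_j\int_{B_j}\Omega\to0$. So $M(f^s)\le K$ with probability tending to one.

For the integrand $f^s$, (A.6) gives
$$\sigma_\diamond^2\le V(\theta^s)\le e^\eta\sum_ja_j^s(X_j^s)^2.\tag{A.8}$$
The sum has mean $1$ and variance at most $\eta/\tau$.

In the other direction, for every $\theta$,
$$V(\theta)^{1/2}\ge\int|f^s|\ge\sum_ja_j\ge\int\min(g^0,g^1)=2\Phi(-t/2)\ge0.9 .$$
Independence of the $y_j^s$ gives $\mathbb E\|b(\theta)\|^2\le(1+3d)\eta$. The Lipschitz constant of $b$ is at most $\sqrt{12}c_G\tau^{-1/2}$, whatever $\eta$ is. Using finite nets of $\mathscr T$, we conclude that $\sup_\theta\|b(\theta)\|\to0$ in probability. Therefore the event
$$\mathscr G_s=\{\tfrac12\le\sigma_\diamond^2(f^s)\le2,\ M(f^s)\le K\}$$
has probability tending to one. By regularity and (A.7), the variance of the algorithm on every realization of $f^s$ is at most a constant $\overline v$ that does not depend on $\eta$.

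*Step 3: an identity for unbiased algorithms.* Run the algorithm on $f^0$ and $f^1$ with the same internal randomness $\omega$, independent of $(\varsigma,\chi)$. Call the outputs $\widehat\mu^0$ and $\widehat\mu^1$; they are square integrable.

An evaluation in $B_j$ is determined by the query point and $y_j^s$. List the distinct slabs visited in order. If there are fewer than $n$, append the unvisited slabs with the smallest nonnegative indices. This gives a list $j_1,\dots,j_n$, which depends on $s$. For a bounded deterministic sequence $\psi$, put
$$N^s(\psi)=\sum_{i=1}^n\psi_{j_i}X_{j_i}^s .$$
Each slab is chosen before its variable is revealed, so the summands are martingale differences and
$$\mathbb E[N^s(\psi)N^s(\psi')]=\mathbb E\sum_i\psi_{j_i}\psi_{j_i}'.\tag{A.9}$$

Let $I_j$ indicate that $j$ is listed. Neither $I_j$ nor $\widehat\mu^s(1-I_j)$ depends on $y_j^s$. Together with unbiasedness for every realization, this gives
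$$\mathbb E[\widehat\mu^sI_jX_j^s]=\mathbb E[\widehat\mu^sX_j^s]=\mathbb E[\mu^sX_j^s]=a_j^s .$$
Since $\sum_jI_j=n$ and the $X_j^s$ are bounded, we may sum over $j$:
$$\mathbb E[\widehat\mu^sN^s(\psi)]=\sum_j\psi_ja_j^s.\tag{A.10}$$

Put $\overline X^s=N^s(1)/n$ and $\mathcal E_s=n\,\mathbb E(\widehat\mu^s-\overline X^s)^2$. By (A.9) and (A.10), $\mathbb E(\overline X^s)^2=\mathbb E[\widehat\mu^s\overline X^s]=1/n$. Thus $n\mathbb E(\widehat\mu^s)^2=1+\mathcal E_s$, and
$$\mathbb E\big[n\operatorname{Var}(\widehat\mu^s\mid f^s)\big]\ge1+\mathcal E_s-n\eta.\tag{A.11}$$

*Step 4: $\max(\mathcal E_0,\mathcal E_1)\ge t^2/300$.* We may assume that $\mathcal E_0<0.01$. Let $\psi_j$ be the indicator of $j<0$, and let $\nu$ be the expected fraction of negative indices in the list for $f^0$. By (A.9), (A.10) and the Cauchy–Schwarz inequality,
$$\Phi(-\tfrac12)-\nu=\mathbb E\big[(\widehat\mu^0-\overline X^0)N^0(\psi)\big]\le\sqrt{\mathcal E_0}<0.1 .$$
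Hence $\nu\ge0.2$.

Consider a reference run with the same $\omega$ and with $y_j=\varsigma_ja_j$. Let $\mathscr N$ be the event that $\chi_j=0$ for all $n$ indices in its list. This event is independent of $(\omega,\varsigma)$ and has probability $(1-\tau)^n\ge0.95$. On $\mathscr N$ the three runs coincide. The expected fraction of negative indices in the reference list is therefore at least $0.15$.

On $\mathscr N$ we have $\widehat\mu^0=\widehat\mu^1$ and, along the reference list,
$$\overline X^0-\overline X^1=\frac1n\sum_i\varsigma_{j_i}\delta_{j_i},\qquad\delta_j=\frac{a_j}{a_j^0}-\frac{a_j}{a_j^1}.$$
For $j<0$ we have $\rho_j\le e^{-t/2}$, so $|\delta_j|=1-\rho_j\ge t/3$. The summands are martingale differences for the reference run, which is independent of $\mathscr N$. Hence
$$\mathcal E_0+\mathcal E_1\ge\frac n2\,\mathbb E\big[(\overline X^0-\overline X^1)^2;\mathscr N\big]\ge\frac{0.95\cdot0.15}2\cdot\frac{t^2}9\ge\frac{t^2}{150}.$$

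*Step 5: conclusion.* For each $\eta$, choose $s$ with $\mathcal E_s\ge t^2/300$. By (A.8) and (A.11), the variable
$$n\operatorname{Var}(\widehat\mu^s\mid f^s)-\sigma_\diamond^2(f^s)$$
has mean at least $t^2/300+1-e^\eta-n\eta$. It is bounded above by $n\overline v$, and $\mathbb P(\mathscr G_s)\to1$ for both values of $s$. For small $\eta$, it must therefore be at least $t^2/400$ for some realization in $\mathscr G_s$. This proves the theorem with $c=c_1^2/400$. ∎

**Proof of Theorem 4.3.** Condition (b) bounds the parameter derivatives of $\ln g_\theta$ and $G_\theta$ on $\mathscr T$. Together with (2.1), this justifies differentiation under the integrals. The gradient in (H) is thus unbiased for $\nabla V(x_{i-1})$, with conditional second moment at most $M/\varepsilon^2$.

By (4.1), $\langle\nabla V(\theta),\theta-\theta^*\rangle\ge\frac\alpha2\|\theta-\theta^*\|^2$. Since $\Pi$ is nonexpansive, $D_i=\mathbb E\|x_i-\theta^*\|^2$ satisfies the standard recursion (compare [15])
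$$D_i\le\frac{i-1}{i+1}D_{i-1}+\frac{4M}{\varepsilon^2\alpha^2(i+1)^2}.$$
Multiplying by $i(i+1)$ and summing gives $D_k\le4M/(\varepsilon^2\alpha^2(k+1))\le CM/(\alpha^2m)$.

Write $x=x_k$ and $\zeta=\nabla P(x)-\nabla\widehat P(x)$. With $\partial$ denoting the Jacobian and all functions evaluated at $x$,
$$\zeta=(\nabla V-\nabla\widehat V)+2(\partial\widehat b-\partial b)^\top\widehat b+2(\partial b)^\top(\widehat b-b).$$
The averages use at least $m/2$ points independent of $x$. The first term has second moment at most $CM/m$. The summands of $\widehat b$ and $\partial\widehat b$ have fourth moments at most $CM$, so their centred averages have fourth moments at most $CM/m^2$. The Cauchy–Schwarz inequality now gives $\mathbb E\|\zeta\|^2\le CM/m$.

The point $x^+$ minimizes $Q(\theta)=\langle\nabla\widehat P(x),\theta-x\rangle+\Gamma\|\theta-x\|^2$ on $\mathscr T$. The Lipschitz property of $\nabla P$ and Young's inequality give, for every $\theta\in\mathscr T$,
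$$\big|P(\theta)-P(x)-\langle\nabla\widehat P(x),\theta-x\rangle\big|\le\Gamma\|\theta-x\|^2+\frac{\|\zeta\|^2}{2\Gamma}.$$
Apply this at $x^+$ and at $\theta^*$, and use $Q(x^+)\le Q(\theta^*)$:
$$P(x^+)\le P(x)+Q(\theta^*)+\frac{\|\zeta\|^2}{2\Gamma}\le P(\theta^*)+2\Gamma\|x-\theta^*\|^2+\frac{\|\zeta\|^2}\Gamma .$$

By (2.3), the returned design has variance at most $P(x^+)+\sup\|\widehat b-b\|^2$. The last term has mean at most $C\sqrt M/m$, by (A.2) for a sample of size $m-k$. Taking expectations and applying Proposition 3.1 completes the proof. ∎

## Appendix B. Technical notes

### B.1. Sampling, and the integral of the control

Line (C) can be implemented by drawing from $q_j$ and accepting with probability $1-mp/(n_jq_j)$. The expected number of proposals in block $j$ is $n_j$, and rejected points require no evaluation of $f$.

The integral of $h$ in (2.5) need not be computed exactly. In the notation of Proposition 2.2, let $Z'\sim(g_1+g_2)/2$. Then
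$$\int h=\frac12\int(h_1+h_2)+\mathbb E\Big[\frac{(g_2-g_1)(h_1-h_2)}{(g_1+g_2)^2}(Z')\Big].$$
Here $\int h_a$ is the first component of $\beta_a$. The variable in brackets does not involve $f$, and its second moment is at most $\frac12\int(h_1-h_2)^2/(g_1+g_2)$.

In block $j$, replace the expectation by an average over $\lceil n_j/A\rceil$ fresh draws, included in $\omega_j$. Note that $A\ge\varepsilon$. This adds to $\Sigma_j$ a conditionally independent, centred term whose variance is at most $n_j$ times the second term on the left of (2.6). The proof of Theorem 4.1 bounds the right side of (2.6), so the theorem remains valid with the same constant.

### B.2. Finite search

Lines (E) and (F) may be run on a $1/n$-net of $\mathscr T$, which has $O(n^d)$ points. Assumption 2.1 holds on the net with the same constants. Since $P$ is $C\sqrt M$-Lipschitz, its minimum increases by at most $C\sqrt M/n$. By (2.4), this is absorbed in the remainder of Theorem 4.1.

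### B.3. Nonlinear variates

The proof of Theorem 4.1 uses only that $e_\theta$ contains the constant function and is orthonormal, bounded and Lipschitz in $\theta$. It therefore covers the nonlinear variates proposed in [13, Appendix B.2], provided they are Lipschitz on the cube and normalized to have mean zero and identity covariance. The constant then also depends on their number and their Lipschitz constant.
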